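# Convex Images in Place of Convex Approximations in the Dubovitskii–Milyutin Formalism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halkin's separation theorem allows equality constraints that are merely continuous and differentiable at one point, provided that the operator constraint contains continuous approximate copies of simplices. We show that, under a compactness assumption, this topological hypothesis can be replaced by a linear one. The theorem holds for every set that has the same finite-dimensional linear images as a compact convex set containing it. For a closed subcone of a convex cone with compact base, it holds for all systems of at most $d$ scalar constraints if and only if it holds for the linear ones. This gives a multiplier rule for nonlinear semidefinite programs with a rank constraint, valid without constraint qualification under a sharp lower bound on the unused rank. We also show that Barvinok's borderline rank bound, in its separation form, extends to nonlinear equalities with exactly two exceptions: rank 2 in order 4, and rank 6 in order 8.

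## 1. Introduction

Halkin (Ref. 1) brought equality constraints into the formalism of Dubovitskii and Milyutin (Ref. 2) by means of Brouwer's theorem. For this he required that small simplices of a convex set be mapped continuously, and with small error, into the operator constraint. Related requirements underlie Warga's abundant sets, Boltyanskii's tents, and the more recent generalized differential quotients (Refs. 3–6). An example of Bressan (Ref. 7) shows that Clarke's tangent cone is not a substitute.

Linear problems need much less. It is enough that the image of the operator constraint under the cost and constraint functionals be convex. Many theorems supply this, among them those of Lyapunov, Dubins, Barvinok, and Pataki (Refs. 8–11). They make no assertion about continuous dependence. Continuous versions have been proved by using the structure of the particular set, as Fryszkowski (Ref. 12) did for Lyapunov's theorem.

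We ask whether convexity of the linear images is by itself enough for nonlinear problems. Theorem 2.1 gives a positive answer for sets with the same finite-dimensional images as a compact convex set containing them. Theorem 2.2 gives a necessary and sufficient condition for closed subcones of a cone with compact base, with no loss in the number of constraints. In that theorem the convex set may be much larger than the set of tangent directions. Theorem 2.3 treats the borderline case of the rank bounds (Refs. 13–14), where the answer is positive except in two cases. The multiplier rules are derived in Section 7.

## 2. Problem Statement and Theorems

Let $X$ be a real normed space. A finite family of subsets of $X$ is *separated* if there are continuous linear functionals, one for each set and nonnegative on it, that have sum zero and are not all zero. The first two definitions are those of Ref. 1.

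**Definition 2.1.** An open convex set $\Omega$ with $0\in\bar\Omega$ is an *interior approximation* to $S$ if every $\bar x\in\Omega$ has a $\delta>0$ such that $\epsilon x\in S$ for $|x-\bar x|<\delta$ and $0<\epsilon<\delta$. We call it *flat* if $\Omega=\{h<0\}$ for a nonzero $h\in X^*$.

**Definition 2.2.** The kernel of a nonzero $h\in X^*$ is a *tangent approximation* to $S$ if $S$ contains the zero set of a continuous real function $\varphi$, defined near $0$, such that
$$\varphi(\epsilon x)/\epsilon\to h(\bar x)\quad\text{as }\epsilon\to0^+,\ x\to\bar x,\qquad\text{for every }\bar x\in X .$$

A *system* of $p$ inequalities and $m$ equalities consists of sets $S_1,\dots,S_{p+m}$ with approximations $\Omega_1,\dots,\Omega_{p+m}$, the first $p$ interior and the last $m$ tangent. We write $\varphi$ and $h$ for the $R^m$-valued maps formed from the equalities. The system is *flat* if its interior approximations are flat, and then $H:X\to R^{p+m}$ denotes the map formed by all its functionals. It is *linear* if it is flat and $S_i=\Omega_i$ for all $i$.

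**Definition 2.3.** A convex set $\Omega$ containing $0$ is *adequate* for a set $S$ and a given system if
$$S\cap S_1\cap\dots\cap S_{p+m}=\emptyset \tag{1}$$
implies that $\{\Omega,\Omega_1,\dots,\Omega_{p+m}\}$ is separated.

Halkin's theorem asserts adequacy when $\Omega$ is an $(m+1)$-convex approximation to $S$, which is the simplex condition described in Section 1.

**Theorem 2.1.** Let $K$ be a compact convex subset of a normed space $Y$. Let $A\subset K$ satisfy
$$g(A)=g(K)\quad\text{for every }k\text{ and every continuous linear }g:Y\to R^k. \tag{2}$$
Let $\hat u\in K$, let $\Phi:K\to X$ be continuous with $\Phi(\hat u)=0$, and let $\Lambda:K\to X$ be affine. Assume that
$$\Phi(\hat u+\epsilon(u-\hat u))/\epsilon\to\Lambda u\quad\text{as }\epsilon\to0^+,$$
uniformly for $u$ in each finite-dimensional simplex contained in $K$. Then $\Lambda(K)$ is adequate for $\Phi(A)$ and every system.

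Nothing is assumed about $A$ except (2). In control problems, $A$ is the set of admissible controls, $\Phi$ is the response, and $\Lambda$ is its linearization.

An *exposed face* of a compact convex set $K$ is the set of maximizers on $K$ of a continuous linear functional, which may be zero. Let $E_k(K)$ be the union of the exposed faces of dimension at most $k$. All cones below contain $0$.

**Theorem 2.2.** Let $B$ be a nonempty compact convex subset of a hyperplane $\{e=1\}$, where $e\in X^*$. Let $C$ be the cone generated by $B$, let $T\subset C$ be a closed cone, and let $d\ge1$. The following are equivalent.

(i) $g(T)=g(C)$ for every continuous linear $g:X\to R^d$.

(ii) $T$ contains $E_{d-1}(B)$.

(iii) $C$ is adequate for $T$ and every linear system of one inequality and at most $d-1$ equalities.

(iv) For every linear subspace $L\subset X$, the set $L+C$ is adequate for $L+T$ and every flat system such that $H(L)$ has codimension at most $d$ in $R^{p+m}$.

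With $L=\{0\}$, statement (iv) covers all flat systems with $p+m\le d$. The equivalence of (i) and (ii) is close to known results on sets with convex projections (Ref. 15). The new assertion is (iv).

The assumption that $C$ has a compact base cannot be omitted. In $R^3$, let
$$T=\{x_0\le|x_2|\}\cup\{x_1=x_0,\ x_2\le0\}\cup\{x_1=-x_0,\ x_2\ge0\}.$$
An open half-plane bounded by a line through $0$ either meets the first piece or has the form $\{x_0>0,\ x_2=bx_0\}$. In the latter case it meets one of the other two pieces. Hence (i) holds with $C=R^3$ and $d=2$. But no point of $T$ with $|x|<1$ satisfies $x_0>0$ and $x_2=x_0x_1$, and the sets $R^3$, $\{x_0>0\}$, $\{x_2=0\}$ are not separated.

For the last theorem, let $X$ be the space of real symmetric matrices of order $n$. Let $P$ be the cone of positive semidefinite matrices, and let $P_r$ consist of those of rank at most $r$.

**Theorem 2.3.** Let $r\ge1$, $n\ge r+2$, and $N=r(r+3)/2$. Consider the largest $m$ such that $P$ is adequate for $P_r\setminus\{0\}$ and every system of at most $m$ equalities and no inequalities. This number is $N-1$ if $(r,n)$ is $(2,4)$ or $(6,8)$. It is $N$ in all other cases.

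Here adequacy means that, if $0$ is an isolated zero of $\varphi$ in $P_r$, then a nontrivial combination of the components of $h$ is positive semidefinite. For linear systems this holds up to $m=N$ without exception (Refs. 13–14). The two exceptions come from the parallelizability of $RP^3$ and $RP^7$.

## 3. Properties of Exposed Faces

The first lemma is a form of the theorems of Anderson–Klee and Zajíček on singular points of convex functions (Refs. 16–17). For semidefinite programs, a generic cost is used in the same way in Ref. 18. Balls in $R^k$ are closed and Euclidean.

**Lemma 3.1.** Let $K\subset X$ be nonempty, compact, and convex. Let $h:X\to R^k$ be continuous and affine, let $c_0\in X^*$, and let $\eta>0$. There is a $c\in X^*$ with $|c-c_0|\le\eta$ on $K$ such that, for every $\lambda\in R^k$, the maximizers of $c+\lambda\cdot h$ on $K$ form a set of dimension at most $k$.

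**Proof.** The span of $K$ is separable, so its points are separated by a sequence $g_1,g_2,\dots$ in $X^*$. Scale these functionals so that their norms are summable and $\sum_j|g_j|\le\eta$ on $K$. For $t$ in the cube $[0,1]^{\mathbb N}$, put $c_t=c_0+\sum_j t_jg_j$. Let $G(\lambda,t)$ be the set of maximizers of $c_t+\lambda\cdot h$ on $K$. We show that $c_t$ has the required property for almost every $t$.

Suppose that $\dim G(\lambda,t)>k$. Then there is a set $J$ of $k+1$ indices such that $g_J=(g_j)_{j\in J}$ maps $G(\lambda,t)$ onto a set with nonempty interior. Hence
$$g_J(G(\lambda,t))\supset D \tag{3}$$
for a ball $D\subset R^{k+1}$ with rational center and rational radius $\rho>0$. There are countably many pairs $(J,D)$, and we fix one.

By compactness of $K$, the pairs $(\lambda,t)$ satisfying (3) form a closed set. Its projection $Z$ to the cube is $\sigma$-compact, hence measurable. It remains to show that $Z$ is null.

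Let $(\lambda,t)$ and $(\lambda',t')$ satisfy (3), with $t_j=t'_j$ for $j\notin J$. For $x\in G(\lambda,t)$ and $x'\in G(\lambda',t')$, adding the two maximality inequalities gives
$$(t_J-t'_J)\cdot(g_Jx-g_Jx')+(\lambda-\lambda')\cdot(hx-hx')\ge0 .$$
By (3), we may take $g_Jx$ and $g_Jx'$ to be the ends of any diameter of $D$. Therefore
$$2\rho\,|t_J-t'_J|\le \operatorname{diam}h(K)\,|\lambda-\lambda'| .$$
Thus each section of $Z$ obtained by fixing the coordinates outside $J$ is a Lipschitz image of a subset of $R^k$. Such a set is null in $R^{k+1}$, and Fubini's theorem finishes the proof. ∎

**Lemma 3.2.** Let $A\subset K\subset Y$ be as in Theorem 2.1. Let $\Delta\subset K$ be nonempty, compact, and convex, and let $V$ be a relatively open subset of $K$ containing $\Delta$. There is a compact convex set $Q$ with $\Delta\subset Q\subset V$ such that $E_k(Q)\subset A$ for every $k$.

**Proof.** Each point of $K\setminus V$ is strictly separated from $\Delta$ by a continuous linear functional. Finitely many functionals suffice, since $K\setminus V$ is compact. Let $g_0$ be the map they form, and put
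$$Q=\{u\in K: g_0u\in g_0(\Delta)\}.$$
This set is compact and convex, and $\Delta\subset Q\subset V$.

Let $u$ belong to a finite-dimensional face $F$ of $Q$ exposed by $c$. Choose a continuous linear map $g_1$ of finite rank that is injective on $F$. By (2), some $a\in A$ has the same image as $u$ under $(g_0,c,g_1)$. The three components show in turn that $a\in Q$, that $a\in F$, and that $a=u$. ∎

## 4. Some Consequences of the Kakutani Theorem

We use the following form of the theorem (Ref. 19). A correspondence from a nonempty compact convex subset of a normed space into itself has a fixed point if its graph is closed and its values are nonempty and convex.

The next lemma is a nonlinear counterpart of Dubins' theorem. In finite dimensions it can also be approached through generic shadow boundaries (Ref. 20). Skeletons of infinite-dimensional convex sets are studied in Ref. 21.

**Lemma 4.1.** Let $K\subset X$ be compact and convex, and let $h:X\to R^k$ be continuous and affine. Assume that $h(K)$ contains the ball with center $y$ and radius $\rho$. Let $\psi:K\to R^k$ be continuous with $|\psi-h|<\rho$ on $K$. Then $\psi(x)=y$ for some $x\in E_k(K)$.

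Given $e\in X^*$ and $\eta>0$, one can also require that $e(x)\le e(x')+\eta$ for all $x'\in K$ with $hx'=hx$.

**Proof.** Take $c$ from Lemma 3.1 with $|c+e|\le\eta/2$ on $K$. Put $\rho'=\max_K|\psi-h|<\rho$. Choose $M$ with
$$M(\rho-\rho')>\max_Kc-\min_Kc,$$
and let $D\subset R^k$ be the ball of radius $M$ about $0$.

To $(x,\lambda)\in K\times D$ assign the pairs $(x',\lambda')$ in which $x'$ maximizes $c+\lambda\cdot h$ on $K$ and $\lambda'$ maximizes $\lambda'\cdot(y-\psi(x))$ on $D$. Kakutani's theorem gives a fixed point $(x,\lambda)$. By the choice of $c$, we have $x\in E_k(K)$. Moreover, $x$ maximizes $c$ on its own fiber of $h$, which gives the inequality for $e$.

Suppose that $\psi(x)\ne y$. Then $|\lambda|=M$ and $\lambda\cdot\psi(x)<\lambda\cdot y$, so $\lambda\cdot hx<\lambda\cdot y+M\rho'$. Choose $x'\in K$ with $hx'=y+\rho\lambda/M$. The maximality of $x$ gives
$$c(x)-c(x')\ge\lambda\cdot(hx'-hx)>M(\rho-\rho'),$$
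contrary to the choice of $M$. ∎

**Lemma 4.2.** Let $B,C,T,e,d$ be as in Theorem 2.2, and assume (ii). Let $L$ be a subspace, let $H$ be a continuous linear map of finite rank, and let $W$ be the span of $H(L+C)$. Assume that $\dim W-\dim H(L)\le d$. Let $y=H(\bar l+\bar z)$, with $\bar l\in L$ and $\bar z\in C$, be interior to $H(L+C)$ in $W$.

Then there are a compact set $Q\subset L+C$ and a $\rho>0$ with the following property. Every continuous $\Psi:Q\to W$ with $|\Psi-H|<\rho$ takes the value $y$ at a point $l+z$ such that $l\in L$, $z\in T$, and $e(z)\le e(\bar z)+1$.

**Proof.** Let $L_0\subset L$ be a subspace that $H$ maps bijectively onto $H(L)$. We may assume that $\bar l\in L_0$. Under $(l,z)\mapsto H(l+z)$, some polytope $\Pi\subset L_0\times C$ covers a neighborhood of $y$ in $W$. After contracting $\Pi$ toward $(\bar l,\bar z)$, we may assume that $e(z)\le e(\bar z)+\frac12$ on $\Pi$. Its image still contains a ball about $y$, whose radius we call $\rho$.

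Put $C'=\{z\in C:e(z)\le e(\bar z)+2\}$, a compact convex set. Let $D$ be a closed ball in $L_0$ so large that $\Pi\subset D\times C'$ and
$$|H(l+z)-y|\ge\rho\qquad\text{for }l\in\partial D,\ z\in C' .$$
Put $Q=D+C'$.

Apply Lemma 4.1 on $D\times C'$, with the functional $e(z)$ and $\eta=\frac12$. We obtain $(l,z)$ with $\Psi(l+z)=y$, lying in an exposed face of dimension at most $\dim W$. Since $|H(l+z)-y|<\rho$, the point $l$ is interior to $D$. Comparison with a point of $\Pi$ in the same fiber gives $e(z)\le e(\bar z)+1$.

An exposed face of a product is a product of exposed faces. Here the first factor is all of $D$. Hence $z$ lies in a face $G$ of $C'$, exposed by some $c$, with $\dim G\le d$.

If $z=0$, then $z\in T$. Otherwise, $z$ is interior to a radial segment of $C'$, so the maximum of $c$ on $C'$ is zero. Then $G$ is a truncated cone over the exposed face $B\cap\{c=0\}$, which therefore has dimension at most $d-1$. By (ii), $z\in T$. ∎

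## 5. Proofs of Theorems 2.1 and 2.2

We begin with two observations that apply to any system.

**(A)** Let $\Omega$ be a convex set containing $0$, and put $\Omega^\circ=\Omega\cap\Omega_1\cap\dots\cap\Omega_p$. If $\{\Omega,\Omega_1,\dots,\Omega_{p+m}\}$ is not separated, then $\Omega^\circ\neq\emptyset$ and $0\in\operatorname{int}h(\Omega^\circ)$.

This follows from Lemmas 4.2 and 4.3 of Ref. 1. They concern finitely many convex sets that have $0$ in their closures and are all open with at most one exception. If such sets have empty intersection, they are separated. Otherwise, a continuous linear functional nonnegative on the intersection is a sum of such functionals nonnegative on the individual sets.

The first statement gives $\Omega^\circ\ne\emptyset$. If $0\notin\operatorname{int}h(\Omega^\circ)$, then $\lambda\cdot h\ge0$ on $\Omega^\circ$ for some $\lambda\neq0$. Decomposing $\lambda\cdot h$ by the second statement, and assigning $-\lambda_ih_i$ to the equalities, separates the family.

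**(B)** If $Q$ is compact, then $\varphi(\epsilon x)/\epsilon-hx\to0$ uniformly as $\epsilon\to0^+$ and $\operatorname{dist}(x,Q)\to0$. If also $Q\subset\Omega_i$ with $i\le p$, there is a $\delta>0$ such that $\epsilon x\in S_i$ whenever $0<\epsilon<\delta$ and $\operatorname{dist}(x,Q)<\delta$. Both statements follow from Definitions 2.1 and 2.2 by a finite covering of $Q$.

**Proof of Theorem 2.1.** Suppose that the family, with $\Omega=\Lambda(K)$, is not separated. We show that (1) fails.

By (A), there are $u_0,\dots,u_m\in K$ with $\Lambda u_j\in\Omega^\circ$ such that the convex hull of the points $h\Lambda u_j$ contains a ball about $0$. Let $\rho$ be its radius. The $u_j$ are the vertices of a simplex $\Delta$, and $\Lambda(\Delta)$ is a compact subset of $\Omega^\circ$.

Write $u^\epsilon=\hat u+\epsilon(u-\hat u)$. By (B) and the hypothesis on $\Phi$, we can fix $\epsilon\in(0,1)$ and an open set $O\subset X$, contained in $S_1,\dots,S_p$ and in the domain of $\varphi$, such that
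$$\Phi(u^\epsilon)\in O,\qquad|\varphi(\Phi(u^\epsilon))/\epsilon-h\Lambda u|<\rho\qquad(u\in\Delta).$$
By the Hahn–Banach theorem, there is a continuous affine map $a:Y\to R^m$ with $a(u^\epsilon)=h\Lambda u$ for $u\in\Delta$. Put $\psi=(\varphi\circ\Phi)/\epsilon$ and
$$V=\{u\in K:\Phi(u)\in O,\ |\psi(u)-a(u)|<\rho\}.$$
This set is open in $K$ and contains the simplex $\Delta^\epsilon=\{u^\epsilon:u\in\Delta\}$.

Lemma 3.2 gives a compact convex $Q$ with $\Delta^\epsilon\subset Q\subset V$ and $E_m(Q)\subset A$. The set $a(Q)$ contains the ball of radius $\rho$ about $0$. Lemma 4.1 therefore gives $u\in E_m(Q)$ with $\psi(u)=0$. The point $\Phi(u)$ belongs to $\Phi(A)$ and to every $S_i$. ∎

**Proof of Theorem 2.2.** *(ii) implies (iv).* Put $\Omega=L+C$, and suppose that the family is not separated. Let $W$ be the span of $H(\Omega)$, and let $\pi:W\to R^m$ be the projection to the equality coordinates.

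By (A), $H(\Omega^\circ)$ is a nonempty convex set, open relative to $H(\Omega)$, and $0$ is interior to its image under $\pi$. Linear maps carry relative interiors onto relative interiors. Hence there is a point $y$, interior to $H(\Omega)$ in $W$, with $\pi y=0$ and with its first $p$ coordinates negative. Also, $\pi$ has a linear right inverse $\iota$.

Take $Q$ and $\rho$ from Lemma 4.2. Decrease $\rho$ so that the compact set $Q'=\{x\in Q:|Hx-y|\le\rho\}$ lies in $\Omega_1,\dots,\Omega_p$. By (B), for small $\epsilon$ we have $\epsilon Q'\subset S_i$ for $i\le p$, and the map
$$\Psi(x)=Hx+\iota\big(\varphi(\epsilon x)/\epsilon-hx\big)$$
differs from $H$ by less than $\rho$ on $Q$. Thus $\Psi(x)=y$ for some $x\in L+T$, and this $x$ lies in $Q'$. Applying $\pi$ gives $\varphi(\epsilon x)=0$. The point $\epsilon x$ shows that (1) fails.

*(iv) implies (iii).* Take $L=\{0\}$.

*(ii) implies (i).* Let $z\in C$, and choose $z^\circ\in C$ with $gz^\circ$ in the relative interior of $g(C)$. Each point $y_j=g(z+z^\circ/j)$ is also in the relative interior. Lemma 4.2, with $L=\{0\}$ and $\Psi=H=g$, gives $z_j\in T$ with $gz_j=y_j$ and $e(z_j)$ bounded. A subsequence converges to a point of $T$ whose image is $gz$.

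*Each of (i) and (iii) implies (ii).* Let $F$ be an exposed face of $B$ of dimension $k\le d-1$, and let $x$ be in its relative interior. Since $e=1$ on $B$, we can write $F=B\cap\{c=0\}$ with $c\in X^*$ and $c\ge0$ on $B$. Choose a continuous linear $h:X\to R^k$ whose kernel meets the span of $F$ in the line through $x$. Then $0\in\operatorname{int}h(F)$. For $\delta>0$, put $h_0=c-\delta e$, so that $h_0(x)<0$.

We claim that some $z\in T$ satisfies $hz=0$ and $h_0(z)<0$. Under (i), choose $z$ with the same image as $x$ under $(h_0,h)$. Under (iii), the absence of such a $z$ would give a nonzero pair $(\lambda_0,\lambda)$ with $\lambda_0\ge0$ and $\lambda_0h_0+\lambda\cdot h\ge0$ on $C$. Evaluation at $x$ gives $\lambda_0=0$, and then $0\in\operatorname{int}h(F)$ gives $\lambda=0$. This proves the claim.

Normalize $z$ to lie in $B$, so that $c(z)<\delta$. As $\delta\to0$, these points accumulate at a point of $T\cap F\cap\ker h$, which must be $x$. Thus $T$ contains the relative interior of $F$. Being closed, it contains $F$. ∎

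## 6. Proof of Theorem 2.3

Let $B$ be the set of matrices in $P$ of trace one, and put $\Sigma=B\cap P_r$. The exposed faces of $B$ are the sets
$$F_E=\{x\in B:\operatorname{range}x\subset E\},$$
where $E$ is a nonzero subspace of $R^n$. If $\dim E=j$, then $\dim F_E=j(j+1)/2-1$. Hence $E_{N-1}(B)=\Sigma$. If $\dim E=r+1$, then $F_E$ has dimension $N$, and its boundary is an $(N-1)$-sphere in $\Sigma$. We call these faces *critical*.

Let $B_j$ be the set of matrices in $B$ of rank exactly $j$. The map $w\mapsto\exp w/\operatorname{tr}\exp w$, applied on each $E$, identifies $B_j$ with the bundle of traceless symmetric operators on $E$, over the Grassmannian of $j$-planes. For $j=r+1$ we denote this vector bundle by $\xi$. Its sphere bundle is formed by the boundaries of the critical faces. The fibration of the matrices of corank one over projective space also underlies Barvinok's linear argument (Ref. 14).

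We use standard algebraic topology (Refs. 22–23) and two results from Adams' papers (Ref. 24).

**(J1)** Let $\ell$ be the tautological line bundle over $RP^k$. Then $j\ell$ is stably fiber homotopy trivial if and only if $2^{a(k)}$ divides $j$. Here $a(k)$ counts the integers in $[1,k]$ congruent to $0,1,2$, or $4$ modulo $8$.

**(J2)** For $k=3,7$ and $N\ge k+2$, the homomorphism $J:\pi_k(SO(N))\to\pi_{N+k}(S^N)$ is onto.

**Lemma 6.1.** Let $h:X\to R^N$ be linear, and let $h(B)$ contain the ball of radius $3\rho$ about $0$. Let $\psi:B\to R^N$ be continuous, with $|\psi-h|<\rho$ and with no zero on $\Sigma$. Then $\theta=\psi/|\psi|$ has degree $\pm1$ on the boundary of every critical face.

**Proof.** Use Čech cohomology with coefficients modulo an arbitrary prime. Let $\kappa\in H^{N-1}(\Sigma)$ be the pullback under $\theta$ of the generator of $H^{N-1}(S^{N-1})$. It suffices to show that $\kappa$ has nonzero restriction to $\partial F$ for each critical face $F$.

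We first show that $\kappa\ne0$. The matrices whose largest eigenvalue has multiplicity at least $r+1$ form a semialgebraic set of codimension $N$. The unit sphere of $R^N$ has dimension $N-1$. Counting dimensions, we can therefore choose a linear $h'$, with $|h'-h|<\rho$ on $B$, such that no $\lambda\cdot h'$ with $|\lambda|=1$ is represented by a matrix of that set. The maximizers of $\lambda\cdot h'$ on $B$ then lie in $\Sigma$.

Let $\Gamma\subset S^{N-1}\times\Sigma$ be the compact set of pairs $(\lambda,x)$ in which $x$ is such a maximizer. On $\Gamma$ we have $\lambda\cdot h'x\ge2\rho$, and so $\lambda\cdot\psi(x)>0$. Hence the maps $(\lambda,x)\mapsto\theta(x)$ and $(\lambda,x)\mapsto\lambda$ are homotopic. The second has nonempty compact convex fibers, so it induces an isomorphism by the Vietoris–Begle theorem. It follows that $\kappa\neq0$.

We next show that restriction to $\partial F$ is injective. Since $B$ and $F$ are contractible and $N\ge2$, this restriction is identified with
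$$H^N_c(B\setminus\Sigma)\to H^N_c(B_{r+1})\to H^N_c(F\setminus\partial F).$$
For $j\ge r+2$, the set $B_j$ is a vector bundle of rank greater than $N$ over a compact base, so $H_c^N(B_j)=0$. By the exact sequences of the stratification, the union of these strata also has $H^N_c=0$. This union is the open complement of $B_{r+1}$ in $B\setminus\Sigma$, so the first arrow is injective. The second is injective by the Thom isomorphism with twisted coefficients, because the Grassmannian is connected. ∎

**Lemma 6.2.** A continuous map $\theta:\Sigma\to S^{N-1}$ having degree $\pm1$ on the boundary of every critical face exists if and only if $(r,n)$ is $(2,4)$ or $(6,8)$.

**Proof.** Suppose that $\theta$ exists. It maps each fiber of the sphere bundle of $\xi$ to $S^{N-1}$ by a homotopy equivalence. By Dold's theorem, $\xi$ is fiber homotopy trivial.

Restrict $\xi$ to the subspaces $E\subset R^j$, where $j\le n$, and let $\nu$ be the orthogonal complement of $E$ in $R^j$. We have
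$$\operatorname{Sym}^2R^j=\operatorname{Sym}^2E\oplus(E\otimes\nu)\oplus\operatorname{Sym}^2\nu,\qquad j\nu=(E\otimes\nu)\oplus\operatorname{Sym}^2\nu\oplus{\textstyle\bigwedge^2}\nu .$$
Therefore
$$\xi\oplus R\oplus j\nu\cong R^{j(j+1)/2}\oplus{\textstyle\bigwedge^2}\nu. \tag{4}$$
Take $j=r+2$. Then $(r+2)\ell$ is stably fiber homotopy trivial over $RP^{r+1}$. By (J1), $2^{a(r+1)}$ divides $r+2$. Since $r\ge1$, this forces $r=2$ or $r=6$.

If $n\ge r+3$, take $j=r+3$, which is odd. Let $\nu$ range over the complex lines of a fixed $\mathbb C^2\subset R^j$. Over this two-sphere, $\bigwedge^2\nu$ is trivial and $w_2(\nu)\ne0$. By (4), $w_2(\xi)\neq0$. This is impossible, since Stiefel–Whitney classes are fiber homotopy invariants. Hence $n=r+2$.

Conversely, let $n=r+2$ be $4$ or $8$, so that $N$ is $5$ or $27$. The boundary $\partial B$ is a sphere of dimension $N+n-1$. Its open subset $\partial B\setminus\Sigma=B_{n-1}$ is the total space of $\xi$ over $RP^{n-1}$.

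The tangent bundle $E\otimes\ell$ of $RP^{n-1}$ is trivial, by quaternion or octonion multiplication. Tensoring with a real line bundle does not change the bundle of symmetric operators, so $\xi$ is trivial. A trivialization gives a collapsing map
$$f:\partial B\to S^N .$$
It sends $\Sigma$ to the base point and has degree $\pm1$ on $F/\partial F$ for each critical face $F$.

Radial projection from the center of $B$ identifies $\partial B$ with a round sphere, and it is a diffeomorphism on $B_{n-1}$. Thus $f$ is the Pontryagin–Thom map of a framed copy of $RP^{n-1}$. Twisting the framing over a small disc by $\alpha\in\pi_{n-1}(SO(N))$ changes the class of $f$ by $\pm J(\alpha)$ (Ref. 25). By (J2), we can choose the trivialization so that $f$ is null-homotopic.

Then $f$ extends over $B$ and defines a map $B/\Sigma\to S^N$. The pair $(B,\Sigma)$ is triangulable and $B$ is contractible. Hence $B/\Sigma$ is homotopy equivalent to the suspension of $\Sigma$, compatibly with the same equivalence for each pair $(F,\partial F)$. Finally,
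$$\dim\Sigma=N+n-3\le2N-3 .$$
By Freudenthal's theorem, our map is homotopic to the suspension of a map $\theta:\Sigma\to S^{N-1}$. This map has the required degrees. ∎

**Proof of Theorem 2.3.** Take a system of $m$ equalities for which the family, with $\Omega=P$, is not separated. By (A), $h(P)=R^m$, and so $0\in\operatorname{int}h(B)$. By (B), the maps $\psi(x)=\varphi(\epsilon x)/\epsilon$ converge to $h$ uniformly on $B$.

Let $\epsilon$ be small. If $m<N$, Lemma 4.1 gives a zero of $\psi$ in $\Sigma$. If $m=N$ and $(r,n)$ is not exceptional, Lemmas 6.1 and 6.2 give one. In both cases (1) fails, which proves adequacy.

For the counterexamples, note that the family is not separated if $h$ is onto and vanishes at the identity matrix. Indeed, a functional $\lambda\cdot h$ that is nonnegative on $P$ and vanishes at an interior point is zero.

For $m=N+1$, require the upper left block of order $r+1$ to equal $(\operatorname{tr}x/n)$ times the identity. These $N+1$ linear equations are independent and hold at the identity. Every nonzero solution in $P$ has rank greater than $r$. Thus adequacy fails.

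Now let $(r,n)$ be exceptional and $m=N$. Let $h(x)$ be the traceless part of the upper left block of order $n-1$. This map is onto and vanishes at the identity. Let $X_0$ be the space of matrices whose last row and column vanish, and put $F=B\cap X_0$. The map $h:\partial F\to R^N\setminus\{0\}$ has degree $\pm1$.

Take $\theta$ from Lemma 6.2, composed with a reflection if necessary so that it has the same degree on $\partial F$. By Hopf's theorem and homotopy extension, we may deform it into a map $\theta:\Sigma\to R^N\setminus\{0\}$ that equals $h$ on $\partial F$.

Extend $\theta$ to $P_r$ by positive homogeneity of degree one, and put $\theta=h$ on $X_0$. The two definitions agree on $P_r\cap X_0$. By Tietze's theorem on the unit sphere, $\theta$ extends to a continuous, positively homogeneous map on $X$. With $D_t=\operatorname{diag}(1,\dots,1,t)$, define
$$\varphi(x)=\theta\big(D_{|x|}\,x\,D_{|x|}\big).$$
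Congruence by an invertible matrix preserves $P_r\setminus\{0\}$, so $\varphi$ has no zero there. On the other hand, $\theta(D_0xD_0)=h(x)$. Homogeneity and uniform continuity on bounded sets then give $\varphi(x)=h(x)+o(|x|)$. The zero sets of the components of $\varphi$ form a system of $N$ equalities for which adequacy fails. ∎

## 7. Abstract Maximum Principle

Consider the problem of minimizing $f_0(x)$ subject to
$$f_i(x)\le0\quad(1\le i\le\mu),\qquad f_i(x)=0\quad(\mu<i\le\mu+m),\qquad x\in S .$$
We translate the point under study to $0$. We assume that each $f_i$ is continuous near $0$ and has a Fréchet derivative $h_i$ at $0$. All indices are called *active* except those of the inequalities that are strict at $0$.

**Abstract Maximum Principle.** Let $0$ be a local solution, and assume one of the following.

(a) $S=\Phi(A)$ and $\Omega=\Lambda(K)$, as in Theorem 2.1.

(b) $S=L+T$ and $\Omega=L+C$, where $T$, $C$, and $d$ satisfy the conditions of Theorem 2.2. Moreover, the vectors $\lambda$ supported on the active indices for which $\sum_i\lambda_ih_i$ vanishes on the subspace $L$ form a space of dimension at most $d$.

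Then there is a nonzero $\lambda$, supported on the active indices, such that $\lambda_0,\dots,\lambda_\mu\ge0$ and
$$\sum_i\lambda_ih_i(x)\ge0\qquad\text{for all }x\in\Omega .$$

**Proof.** If $h_i=0$ for an active $i$, take the corresponding unit vector as $\lambda$. Otherwise, let $U$ be a neighborhood of $0$ in which $0$ is optimal and the inactive inequalities hold.

For active $i\le\mu$, the half-space $\{h_i<0\}$ is an interior approximation to $\{x\in U:f_i(x)<f_i(0)\}$. For $i>\mu$, the kernel of $h_i$ is a tangent approximation to $\{f_i=0\}$. Optimality gives (1), so Theorem 2.1 or Theorem 2.2 separates the family.

The functionals attached to the half-spaces and kernels have the form $-\lambda_ih_i$, with $\lambda_i\ge0$ for the half-spaces. The functional attached to $\Omega$ is therefore $\sum_i\lambda_ih_i$. Since the functionals are not all zero, $\lambda\neq0$. ∎

There is a simple test for hypothesis (2), due in substance to Lindenstrauss (Ref. 8). Suppose that, at each nonextreme $u\in K$, the vectors $v$ with $u\pm v\in K$ span an infinite-dimensional space. Then an extreme point of any nonempty fiber of a finite-rank map $g$ is extreme in $K$. Hence (2) holds when $A$ is the set of extreme points.

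For relaxed controls, the extreme points are the ordinary controls. Case (a) then leads to the classical maximum principle without any construction of continuous families of variations. The test applies equally to the projections of a nonatomic von Neumann algebra with separable predual (Ref. 26). There $K$ is the positive unit ball, with a norm that induces its weak-star topology.

We finish with case (b) for matrices.

**Corollary 7.1.** Let $r<n$, and let $\hat x$ be a local solution of the problem with $S=P_r$. Assume that the $f_i$ are continuous near $\hat x$ and differentiable at $\hat x$, with gradient matrices $G_i$. Let $\hat x$ have rank $r-s$, where $s\ge1$. Let $d$ be the dimension of the space of vectors $\lambda$, supported on the active indices, such that $(\sum_i\lambda_iG_i)\hat x=0$. If
$$d<(s+1)(s+2)/2, \tag{5}$$
then this space contains a nonzero $\lambda$ such that $\lambda_0,\dots,\lambda_\mu\ge0$ and $\sum_i\lambda_iG_i$ is positive semidefinite. For every $s\ge1$, the conclusion can fail when equality holds in (5).

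**Proof.** In a suitable orthonormal basis, $\hat x=\operatorname{diag}(D,0)$ with $D$ positive definite. The map
$$\begin{pmatrix}u&v\\v^{\mathsf T}&z\end{pmatrix}\mapsto\begin{pmatrix}D+u&v\\v^{\mathsf T}&z+v^{\mathsf T}(D+u)^{-1}v\end{pmatrix}$$
is a local diffeomorphism that takes $0$ to $\hat x$ and has the identity as its derivative at $0$. The image lies in $P_r$ exactly when $z$ is positive semidefinite of rank at most $s$.

In these coordinates, $S$ coincides near $0$ with $L+T$. Here $L=\{z=0\}$, the cone $C$ is the positive semidefinite cone of the lower block, and $T$ consists of its elements of rank at most $s$.

By the description of the faces in Section 6, condition (ii) of Theorem 2.2 holds with $(s+1)(s+2)/2-1$ in place of $d$. A symmetric matrix $G$ annihilates $L$ exactly when $G\hat x=0$. By (5), case (b) applies. The resulting matrix $\sum_i\lambda_iG_i$ vanishes outside the lower block and is positive semidefinite on it.

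For sharpness, take $r=s$ and $n=s+1$. Minimize $-\operatorname{tr}x$ subject to the vanishing of the traceless part of $x$. The only feasible point is $0$, and $d=(s+1)(s+2)/2$. A positive semidefinite combination with $\lambda_0\ge0$ has trace $-n\lambda_0\le0$. It is therefore zero, and then $\lambda=0$. ∎

If the matrices $G_i\hat x$ of the active constraints are independent, then $d\le1$ and one unused unit of rank suffices. This is the familiar regular case of the Burer–Monteiro method (Refs. 18 and 27). Without regularity, index estimates for abnormal problems (Ref. 28) can be applied to the factorized problem. They require second derivatives and a value of $s$ of the order of $d$. Condition (5) requires only a first derivative at $\hat x$ and a value of $s$ of the order of $\sqrt{2d}$.
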